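\documentclass[12pt]{article}

\usepackage{natbib}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A\arabic{lemma}}

\newcommand{\dd}{{\rm d}}
\newcommand{\E}{{\rm E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}

\title{The Distance from Pairwise Summaries to Models for High-Dimensional Extremes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The tail pairwise dependence matrix of a regularly varying random vector is completely positive, a property which is hard to check and which a matrix assembled from pairwise estimates need not have.
We determine how far a nonnegative correlation matrix can be from every completely positive correlation matrix.
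In the entrywise norm, the supremum over all dimensions is given exactly by a one-dimensional variational problem, and lies between $0.096$ and $0.112$.
It does not decrease if, for any fixed $k$, every $k\times k$ principal block is required to be completely positive.
A transformed-linear model built from one eigendecomposition comes arbitrarily close to this bound.
We also prove an analogue of Schoenberg's theorem: a continuous function, applied entrywise, makes every nonnegative correlation matrix completely positive if and only if it arises from a mixture of models driven by Gaussian vectors.
For matrices of tail dependence coefficients, the sharp constant is the root of an explicit equation and is about $0.174$.
\end{abstract}

\allowdisplaybreaks

\section{Introduction}

When many variables are observed, extremal dependence is usually described one pair at a time.
\citet{cooley2019} collect the pairwise measure of \citet{larsson2012} in the tail pairwise dependence matrix, and show that the matrices which arise are the completely positive ones, those of the form $AA^T$ with $A$ entrywise nonnegative.
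Their two decompositions have very different costs.
The eigendecomposition is routine, but does not produce a model with the given matrix.
A nonnegative factor $A$ does produce one, but deciding whether such a factor exists is NP-hard \citep{dickinson2014}, and a matrix assembled from separate pairwise estimates, or taken from a spatial correlation model, need not have one.
What can be checked in high dimensions is that the matrix is a nonnegative correlation matrix and that its small blocks are completely positive.
We ask how much these checks guarantee, and how a matrix which passes them is best turned into a model.

Nonnegative correlation matrices are completely positive up to order four, but not beyond \citep{maxfield1962,berman2003}, and \citet{peyre2025} discusses the same obstruction for kernels.
\citet{groetzner2020} and \citet{ghita2026} give iterative factorization methods.
\citet{kiriliouk2022} give a fast method which matches the off-diagonal entries but may inflate the marginal scales, and \citet{abbasi2020} shorten a factorization which is already known, at the price of a small entrywise error.
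The parallel question for tail dependence coefficients is studied by \citet{embrechts2016}, \citet{fiebig2017} and \citet{janssen2023}.
These works do not identify the worst-case error.
For covariances there is a classical answer to a related question: \citet{schoenberg1942} showed that the continuous functions which preserve positive semidefiniteness when applied entrywise to correlation matrices are the power series with nonnegative coefficients.

We aim to give sharp answers which hold in every dimension.
Our main result is a formula for the largest distance from $h[S]$ to the tail pairwise dependence matrices, where $h$ is a continuous function applied entrywise and $S$ ranges over the nonnegative correlation matrices.
The answer is the distance from $h$ to a class of functions generated by Gaussian models.
Characterizing when this distance is zero gives a Schoenberg theorem for complete positivity.
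Taking $h$ to be the identity gives the exact size of the gap between the checkable conditions and complete positivity, together with a construction which is optimal in the worst case.
None of the answers changes if all blocks of any fixed size are required to be completely positive.

Our methods owe much to the study of semidefinite relaxations.
Applying a function to a Gaussian vector is the rounding method of \citet{goemans1995} and \citet{feige2006}, whose optimal form for the maximum cut problem was found by \citet{odonnell2008}.
The use of orthonormal frames to build hard examples is due to \citet{khot2015}, and \citet{raghavendra2009} and \citet{khot2009} showed that such examples can survive local consistency checks.
We also use the invariance principle of \citet{mossel2010}, and a decomposition of Gaussian polynomials in the spirit of \citet{de2014} and \citet{herry2023}.
Here the functions are unbounded, and one example has to serve for all correlations at once.
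We construct such an example directly.

We work with regular variation on the nonnegative orthant \citep{resnick2007}.
Let $X$ have tail index $2$, and let $H$ be its angular measure for the Euclidean norm and the normalizing sequence $n^{1/2}$.
We always assume unit marginal scales, $\int w_i^2\,\dd H(w)=1$.
The tail pairwise dependence matrix and the matrix of tail dependence coefficients have entries
\[
 \sigma_{ij}=\int w_iw_j\,\dd H(w),\qquad \chi_{ij}=\int\min(w_i^2,w_j^2)\,\dd H(w).
\]
Write $\cT_p$ and $\cX_p$ for the sets of $p\times p$ matrices of these two kinds.
Then $\cT_p$ is the compact convex set of completely positive matrices with unit diagonal \citep{cooley2019}.
Equivalently, it consists of the matrices $\E(WW^T)$ with $W\geq0$ and $\E W_i^2=1$.
The set $\cX_p$ consists of the matrices $\sum_B\pi_B1_B1_B^T$ with unit diagonal, where $\pi_B\geq0$ and $1_B$ is the indicator vector of $B\subset\{1,\ldots,p\}$ \citep{embrechts2016,fiebig2017}.
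If $\cD_p$ denotes the correlation matrices with nonnegative entries, then $\cX_p\subset\cT_p\subset\cD_p$.
Let $\cD_p^k$ consist of those $S\in\cD_p$ whose principal blocks of each order $j\leq k$ lie in $\cX_j$, and hence in $\cT_j$.
We write $\|S\|_\infty$ for the largest absolute entry of a matrix, $\|h\|_\infty$ for the supremum of $|h|$ on $[0,1]$, and $\phi$ and $\Phi$ for the standard normal density and distribution function.

\section{Gaussian links}
\label{sec:links}

In this section we describe a class of functions which turn correlations into tail pairwise dependencies.
Let $Z=(Z_{rl})_{r,l\geq1}$ be an array of independent standard normal variables, and call $r$ the grade of $Z_{rl}$.
For $t\in[-1,1]$, let $Z'$ be a copy of $Z$ such that the pairs $(Z_{rl},Z'_{rl})$ are independent and bivariate normal with correlation $t^r$.
For a square integrable function $g$ of $Z$, define
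\begin{equation}
\label{eq:link}
 f_g(t)=\E\{g(Z)g(Z')\}=\sum_{d=0}^\infty c_d(g)t^d .
\end{equation}
The series comes from expanding $g$ in products of orthonormal Hermite polynomials.
The coefficient $c_d(g)$ is the squared norm of the part of degree $d$, where a variable of grade $r$ counts $r$ times.
Thus $c_d(g)\geq0$, $c_0(g)=(\E g)^2$ and $\sum_dc_d(g)=\E g^2$.

If $g\geq0$ and $\E g^2=1$, we call $f_g$ a pure link.
A Gaussian link is a mixture of pure links, meaning that its coefficient sequence is the mean of a probability distribution on the coefficient sequences of pure links.
Write $\cG$ for the set of Gaussian links.

Every $f\in\cG$ satisfies
\begin{equation}
\label{eq:valid}
 f[R]\in\cT_p\quad\mbox{for every $p\times p$ correlation matrix $R$.}
\end{equation}
Indeed, the entrywise powers of $R$ are correlation matrices, so we can take independent Gaussian vectors $(Z^{(1)}_{rl},\ldots,Z^{(p)}_{rl})$ with correlations $R_{ij}^r$.
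Then $W_i=g(Z^{(i)})$ gives $\E(WW^T)=f_g[R]$, and mixtures remain in the compact convex set $\cT_p$.

Familiar models use a single variable $z$ of grade one.
Taking $g$ proportional to $z_+^{\nu/2}$, where $z_+=\max(z,0)$, gives the extremal-$t$ model \citep{opitz2013}.
Taking $g=\exp(bz-b^2)$ gives a \citet{husler1989} model, with $f_g(t)=\exp\{b^2(t-1)\}$.

\section{Entrywise transformations and complete positivity}
\label{sec:main}

For a $p\times p$ matrix $S$, let $e(S)=\min_{T\in\cT_p}\|S-T\|_\infty$ be the smallest error with which a regularly varying model can reproduce $S$.
The model is unrestricted, and may depend on $S$ in any way.
Theorem~\ref{thm:distance} shows that, in the worst case, nothing is gained by looking beyond Gaussian links.
The proofs of this and the later results are in the appendix.

\begin{theorem}
\label{thm:distance}
Let $h$ be continuous on $[0,1]$ with $h(1)=1$. For every $k\geq1$,
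\[
 \sup_p\sup_{S\in\cD_p}e(h[S])=\sup_p\sup_{S\in\cD_p^k}e(h[S])=\inf_{f\in\cG}\|h-f\|_\infty .
\]
\end{theorem}

The upper bound is \eqref{eq:valid}.
For the lower bound we index the variables by orthonormal frames, each containing many vectors, and let $S_{ij}$ measure the proportion of vectors which two frames nearly share.
Among any $k$ frames the nearly equal vectors can be matched consistently, so the small blocks of $S$ are valid.
Among all frames they cannot.
Each column of a nonnegative factor is a symmetric function of many vectors, and a central limit effect forces it to behave like a function of Gaussian variables.

Theorem~\ref{thm:distance} shows that the functions with no error are the uniform limits of Gaussian links.
The variables of higher grade allow us to represent these limits exactly.

\begin{theorem}
\label{thm:schoenberg}
Let $h$ be continuous on $[0,1]$ with $h(1)=1$. The following are equivalent:
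\begin{itemize}
\item[(i)] $h[S]$ is completely positive for all $p$ and all $S\in\cD_p$;
\item[(ii)] for some $k$, $h[S]$ is completely positive for all $p$ and all $S\in\cD_p^k$;
\item[(iii)] $h$ is the restriction to $[0,1]$ of a Gaussian link.
\end{itemize}
\end{theorem}

By \eqref{eq:valid}, a transformation which works for matrices with valid small blocks therefore extends to one which works for all correlation matrices, even those with negative entries.
The theorem also identifies the continuous isotropic tail pairwise dependence functions $h(x^Ty)$ which are valid on spheres of every dimension.
Such an $h$ is a power series by Schoenberg's theorem, so it is determined by its restriction to $[0,1]$ and must be a Gaussian link.
The graded variables resemble those in the representation of rotatable arrays by \citet{kallenberg2005}.

Several simple corrections are ruled out, and the quadratic ones can be listed.

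\begin{corollary}
\label{cor:poly}
If $h$ satisfies the conditions of Theorem~\ref{thm:schoenberg}, then $h(0)>0$, and if $h$ is a polynomial its degree is even.
A function $h(t)=c_0+c_1t+c_2t^2$ with $h(1)=1$ satisfies the conditions if and only if $c_0,c_1,c_2\geq0$ and
\[
 8c_0c_2\geq(c_1+2c_2)^2 .
\]
\end{corollary}

Thus no fixed entrywise power makes all nonnegative correlation matrices completely positive.
Neither does linear shrinkage towards complete dependence, $h(t)=1-\theta+\theta t$, however small the fixed $\theta>0$ may be.

\section{The sharp constant and a construction via eigendecomposition}
\label{sec:constant}

We now take $h(t)=t$ and study
\[
 \delta=\sup_p\sup_{S\in\cD_p}e(S).
\]
For $t\in[0,1]$ and $\lambda\geq0$, define
\[
 \Lambda(t,\lambda)=\sup_g\big[\E\{g(G)g(G')\}-\lambda\{\E g(G)\}^2\big],
\]
where $(G,G')$ is standard bivariate normal with correlation $t$, and the supremum is over nondecreasing $g:\mathbb{R}\to[0,\infty)$ with $\E g(G)^2\leq1$.

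\begin{theorem}
\label{thm:constant}
We have
\[
 \delta=\max_{0\leq t\leq1,\ \lambda\geq0}\frac{t-\Lambda(t,\lambda)}{1+\lambda},\qquad 0.096\leq\delta\leq0.112 .
\]
The constant is unchanged if $\cD_p$ is replaced by $\cD_p^k$ for any fixed $k$.
\end{theorem}

Every nonnegative correlation matrix, of any order, is therefore within about one tenth of a tail pairwise dependence matrix in every entry, and checking blocks of fixed size cannot improve the guarantee.
For comparison, the extremal-$t$ model with $\nu=2$ has worst-case error $1/\pi\approx0.318$.

The bound is constructive.
\citet{cooley2019} show that applying a real matrix transformed-linearly to independent regularly varying variables yields the tail pairwise dependence matrix $AA^T$, where $A$ is the positive part of the matrix applied.
For this reason the matrix $UD^{1/2}$ from the eigendecomposition $S=UDU^T$ does not reproduce $S$.
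It does so approximately once its columns are mixed at random and a constant is subtracted.
Let $N$ be a $p\times q$ matrix of independent standard normal variables, and put $B=UD^{1/2}N$.

\begin{proposition}
\label{prop:construct}
Let $S\in\cD_p$, $p\geq2$ and $0<\eta<1$.
Form the matrix with entries $(B_{il}-7/8)_+$, and rescale its rows to unit length to obtain $A$.
There is an absolute constant $C$ such that, if $q\geq C\eta^{-2}\log p$, then with probability at least $1-1/p$ the matrix $A$ is well defined and
\[
 \|AA^T-S\|_\infty\leq0.112+\eta .
\]
The bound becomes $\delta+\eta$ if each column uses, in place of $(z-7/8)_+$, a function drawn independently from a suitable finite list, and $q\geq C_\eta\log p$.
The list, its probabilities and $C_\eta$ depend only on $\eta$.
\end{proposition}

Beyond the eigendecomposition, this needs no iteration and one matrix product.
An estimate which is not positive semidefinite can first be replaced by its nearest point of $\cD_p$ in the entrywise norm, which is a semidefinite program.
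If the estimate is within $\varepsilon$ of the true tail pairwise dependence matrix, the resulting model is within $\delta+\eta+2\varepsilon$ of it.

\section{Tail dependence coefficients}
\label{sec:chi}

The same examples settle the corresponding question for $\cX_p$, and here the optimal model is explicit.
For $(G,G')$ as above, let
\[
 \Gamma_t(\mu)=\Pr\{\Phi(G)\leq\mu,\ \Phi(G')\leq\mu\}
\]
be the diagonal of the Gaussian copula.

\begin{theorem}
\label{thm:chi}
Let $\delta_\chi$ be the unique solution in $(0,1/2)$ of
\begin{equation}
\label{eq:root}
 \mu=\max_{0\leq t\leq1}\{t-\Gamma_t(\mu)/\mu\}.
\end{equation}
For every $k\geq1$,
\[
 \sup_p\sup_{S\in\cD_p}\min_{T\in\cX_p}\|S-T\|_\infty=\sup_p\sup_{S\in\cD_p^k}\min_{T\in\cX_p}\|S-T\|_\infty=\delta_\chi .
\]
The error is at most $\delta_\chi$ for $T_{ij}=\Gamma_{S_{ij}}(\delta_\chi)/\delta_\chi$.
\end{theorem}

Numerically, $\delta_\chi\approx0.174$.
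In the optimal model, the variables which take part in an extreme event are those for which a Gaussian vector with correlation matrix $S$ falls below its $\delta_\chi$ quantile.

\section{Discussion}

Models driven by Gaussian vectors are popular for extremes because any correlation matrix can be used in them.
Theorem~\ref{thm:schoenberg} shows that, as far as the tail pairwise dependence matrix can tell, every continuous entrywise rule with this property comes from such models.
Theorems~\ref{thm:constant} and \ref{thm:chi} show that they are also the best possible models, in the worst case, for a matrix known only to pass the usual checks.

The constant $\delta$ has a further interpretation.
A matrix is completely positive semidefinite if $S_{ij}={\rm tr}(P_iP_j)$ for positive semidefinite matrices $P_i$ \citep{laurent2015}.
Our examples have this form, by the remark after Lemma~\ref{lem:frames}.
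Hence $\delta$ is also the supremum of the distances from such matrices, with unit diagonal, to $\cT_p$.

The results have limitations.
We have an exact formula for $\delta$ but no closed form.
The examples which approach it have enormous dimension, and we do not know how quickly the worst error grows with $p$.
The guarantees concern pairwise summaries only, and these do not determine the probabilities of general failure regions.
Finally, if $S$ is known to be completely positive then an exact model exists, and we leave open whether a polynomial-time method can always find one with error less than $\delta$.

\begin{appendix}
\section{Appendix}

\subsection{Lemmas}

We use three known results about Gaussian variables.
In the first two, $G$ and $G'$ are jointly Gaussian standard normal vectors of any finite dimension, with $\E(G'G^T)=tI$ and $t\in[0,1]$.

The first is hypercontractivity \citep[Ch.~5]{janson1997}.
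A polynomial $P(G)$ of degree at most $D$ satisfies $\|P\|_s\leq(s-1)^{D/2}\|P\|_2$ for $s\geq2$, and $\Pr(G\in B,G'\in B)\leq\Pr(G\in B)^{2/(1+t)}$.

The second is the inequality of \citet{borell1985}.
Among sets of given Gaussian measures, $\Pr(G\in B_1,G'\in B_2)$ is largest for nested half-spaces.
By integrating over level sets, replacing $g(G)\geq0$ by the nondecreasing function of one normal variable with the same distribution does not decrease $f_g(t)$.
Moreover $f_g(t)\leq\Gamma_t(\E g)$ when $0\leq g\leq1$; see also \citet{mossel2010}.

The third is the fourth moment theorem \citep[Theorems 5.2.7 and 6.2.3]{nourdin2012}.
A sequence of vectors of multiple Wiener integrals of fixed orders has a Gaussian limit if its covariances converge and, for each kernel of order $d$, the contractions of the kernel with itself over $1,\ldots,d-1$ indices tend to zero in norm.

The first two lemmas concern the following pair of random $n\times m$ matrices, which depends on $\rho\in(0,1)$ and $t\in[0,1]$.
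Let $Y=(Y_1,\ldots,Y_m)$ have independent standard normal entries.
Independently for each column $a$, let
\[
 Y_a'=\begin{cases}\rho Y_a+(1-\rho^2)^{1/2}Y_a''&\mbox{with probability }t,\\ Y_a''&\mbox{with probability }1-t,\end{cases}
\]
where $Y''$ is an independent copy of $Y$.
Call a function of $Y$ symmetric if it is unchanged by permuting the columns.

\begin{lemma}
\label{lem:frames}
Given $k\geq1$ and $\zeta>0$, there is $\rho\in(0,1)$ with the following property.
For every sufficiently large $m$ there exist $n$, $p$, a matrix $S\in\cD_p^k$ and a symmetric measurable map $\iota:\mathbb{R}^{n\times m}\to\{1,\ldots,p\}$ such that
\[
 \E|S_{\iota(Y)\iota(Y')}-t|\leq\zeta\qquad(0\leq t\leq1).
\]
\end{lemma}

\noindent{\em Proof of Lemma~\ref{lem:frames}:}
We may assume $\zeta<1$.
Choose $M$ so large that $\gamma=M^{-2}+\exp(-M/k)$ satisfies $2k\gamma\leq\zeta/4$.
A frame is an unordered orthonormal set of $m$ vectors in $\mathbb{R}^n$.
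For frames $U$ and $V$, define
\[
 K(U,V)=\frac1m\sum_{u\in U}\sum_{v\in V}(u^Tv)^2\exp(-M\|u-v\|).
\]
Then $K(U,U)=1$, and $0\leq K\leq1$ by Bessel's inequality.
The number $\exp(-M\|u-v\|)$ is the probability that $u$ and $v$ lie in the same cell of an isotropic Poisson hyperplane tessellation of suitable intensity.
On any finite set of points this kernel is therefore a nonnegative combination of matrices $1_B1_B^T$.
In particular it is positive semidefinite, and by the Schur product theorem so is $K$.

Given any frames $U_1,\ldots,U_p$, write $K_{ij}=K(U_i,U_j)$ and set
\begin{equation}
\label{eq:S}
 S=(1-2k\gamma)K+\gamma 11^T+(2k-1)\gamma I .
\end{equation}
Then $S\in\cD_p$ and $\|S-K\|_\infty\leq2k\gamma$.

First we show that $S\in\cD_p^k$.
Select at most $k$ of the frames, and regard their vectors as distinct vertices of a graph, even if some coincide.
Join two vertices when their distance is at most $1/k$.
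No component contains two vertices from the same frame.
Otherwise, take a shortest path among all those joining two vertices of a common frame.
All its vertices except the last belong to different frames, so it has at most $k$ edges and its ends are at most $1$ apart.
But its ends are orthogonal unit vectors.

For the selected frames, let $K'_{ij}$ be $m^{-1}$ times the sum of $\exp(-M\|u-v\|)$ over the pairs $u\in U_i$, $v\in U_j$ which lie in one component.
Since each component meets each frame at most once, $K'$ is a nonnegative combination of matrices $1_B1_B^T$ and has unit diagonal.
Fix $u\in U_i$.
At most one $v\in U_j$ lies in its component, and for this $v$,
\[
 \{1-(u^Tv)^2\}\exp(-M\|u-v\|)\leq\|u-v\|^2\exp(-M\|u-v\|)\leq M^{-2}.
\]
The other $v\in U_j$ are more than $1/k$ from $u$, so by Bessel's inequality they contribute at most $\exp(-M/k)$ to $mK_{ij}$.
Hence $|K_{ij}-K'_{ij}|\leq\gamma$.
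On the selected block, $S-(1-2k\gamma)K'$ therefore has diagonal entries $2k\gamma$ and off-diagonal entries in $[0,2\gamma]$.
Being nonnegative and diagonally dominant, it is a nonnegative combination of matrices $1_B1_B^T$ with $|B|\leq2$.
This proves that $S\in\cD_p^k$.

Next we choose the frames.
For $n\geq m$, let $U(Y)$ be the set of columns of $Y(Y^TY)^{-1/2}$.
This is almost surely a frame, and is a symmetric function of $Y$.
Condition on the set $J$ of columns for which the first case in the definition of $Y'$ occurs, and let $n\to\infty$ with $m$ fixed.
By the law of large numbers, $Y^TY/n$ and $Y'^TY'/n$ tend to $I$, and $Y^TY'/n$ tends to $\rho\,{\rm diag}(1_J)$.
Thus, in probability,
\[
 K\{U(Y),U(Y')\}\to\kappa|J|/m,\qquad\kappa=\rho^2\exp\{-M(2-2\rho)^{1/2}\}.
\]
There are finitely many sets $J$, the conditional laws do not depend on $t$, and $|J|$ is binomial with mean $mt$.
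Therefore
\[
 \limsup_{n\to\infty}\sup_t\E\big|K\{U(Y),U(Y')\}-t\big|\leq1-\kappa+m^{-1/2}.
\]
Choose $\rho$ with $1-\kappa\leq\zeta/4$.
For every sufficiently large $m$ we can then fix $n$ so that the expectation is at most $\zeta/2$ for all $t$.

The space of frames is compact and $K$ is continuous.
Partition this space into finitely many Borel cells, with representatives $U_1,\ldots,U_p$, so that replacing two frames by their representatives changes $K$ by at most $\zeta/4$.
Let $\iota(Y)$ be the index of the cell containing $U(Y)$, and define $S$ by \eqref{eq:S}.
The three errors sum to at most $\zeta$.\smallskip

Remark: On the finitely many vectors of $U_1,\ldots,U_p$ we can write $\exp(-M\|u-v\|)=b(u)^Tb(v)$ with $b(u)\geq0$.
Then $K_{ij}={\rm tr}(P_iP_j)$ for $P_i=m^{-1/2}\sum_{u\in U_i}uu^T\otimes{\rm diag}\{b(u)\}$.
The other terms of \eqref{eq:S} are completely positive, so $S$ is completely positive semidefinite.\smallskip

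The next lemma is a form of the invariance principle of \citet{mossel2010}.
We give the proof because the bound must not depend on $n$ or on the range of the function.

\begin{lemma}
\label{lem:invariance}
Given $\rho\in(0,1)$ and $\eta>0$, the following holds for all $m\geq m_0(\rho,\eta)$, all $n$ and all $b\in(0,\infty]$.
If $F:\mathbb{R}^{n\times m}\to[0,b]$ is symmetric and $\E F(Y)^2=1$, there is a function $g$ of finitely many variables of grade one, with values in $[0,b]$ and $\E g^2\leq1$, such that
\[
 |\E g-\E F(Y)|\leq\eta,\qquad\big|f_g(t)-\E\{F(Y)F(Y')\}\big|\leq\eta\quad(0\leq t\leq1).
\]
\end{lemma}

\noindent{\em Proof of Lemma~\ref{lem:invariance}:}
Expand $F(Y)=\sum_\alpha F_\alpha\prod_{a=1}^mH_{\alpha_a}(Y_a)$, where each $\alpha_a$ is a multi-index, the $H_{\alpha_a}$ are the orthonormal Hermite polynomials on $\mathbb{R}^n$, and $H_0=1$.
Let $|\alpha|$ be the total degree and $j(\alpha)$ the number of $a$ with $\alpha_a\neq0$.
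Then
\begin{equation}
\label{eq:stab}
 \E\{F(Y)F(Y')\}=\sum_\alpha F_\alpha^2\rho^{|\alpha|}t^{j(\alpha)} .
\end{equation}
For an integer $D$ and independent standard normal variables $G_{a,\nu}$, put
\[
 Q=\sum_{|\alpha|\leq D}\rho^{|\alpha|/2}F_\alpha\prod_{a:\alpha_a\neq0}H_{\alpha_a}(Y_a),\qquad
 \tilde Q=\sum_{|\alpha|\leq D}\rho^{|\alpha|/2}F_\alpha\prod_{a:\alpha_a\neq0}G_{a,\alpha_a}.
\]
Regard the $G_{a,\nu}$ as variables of grade one.
Then $\E\tilde Q=\E F$, $\E\tilde Q^2\leq1$, and $f_{\tilde Q}(t)$ differs from \eqref{eq:stab} by at most $\rho^D$.

Let $\psi_0(x)$ be the squared distance from $x$ to $[0,b]$.
Without the restriction $|\alpha|\leq D$, the sum defining $Q$ would be the image of $F$ under an Ornstein--Uhlenbeck operator, which takes values in $[0,b]$.
Hence $\E\psi_0(Q)\leq\rho^D$.
Let $\psi$ be the convolution of $\psi_0$ with the centered normal density of variance $\beta^2$.
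Since $\psi_0''$ is twice the indicator of the complement of $[0,b]$, we have $\psi_0\leq\psi\leq\psi_0+\beta^2$ and $|\psi'''|\leq1/\beta$.

Pass from $Q$ to $\tilde Q$ one column at a time.
At step $a$, a variable $R+\Delta$ is replaced by $R+\tilde\Delta$, where
\[
 \Delta=\sum_{\nu\neq0}C_\nu H_\nu(Y_a),\qquad\tilde\Delta=\sum_{\nu\neq0}C_\nu G_{a,\nu},
\]
and $R$ and the $C_\nu$ involve only the other columns.
Given those columns, $\Delta$ and $\tilde\Delta$ have mean zero and equal variance.
Their common second moment is the sum of $\rho^{|\alpha|}F_\alpha^2$ over $|\alpha|\leq D$ with $\alpha_a\neq0$.
These $m$ sums total at most $D$, and they are equal by symmetry, so each is at most $D/m$.
Both $\Delta$ and $\tilde\Delta$ are Gaussian polynomials of degree at most $D$, so by hypercontractivity their third absolute moments are at most $(2^DD/m)^{3/2}$.
Expanding $\psi$ about $R$ to second order and summing over $a$ gives
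\[
 \E\psi_0(\tilde Q)\leq\rho^D+\beta^2+\frac{(2^DD)^{3/2}}{3\beta m^{1/2}} .
\]
Call the right side $\xi^2$, and let $g$ be the point of $[0,b]$ nearest to $\tilde Q$.
Then $\E g^2\leq1$ and $\|g-\tilde Q\|_2\leq\xi$, so $|\E g-\E F|\leq\xi$ and $|f_g-f_{\tilde Q}|\leq2\xi$.
Choosing first $D$ and $\beta$, and then $m_0$, makes $2\xi+\rho^D\leq\eta$.\smallskip

The last lemma explains the higher grades.
For example, $N^{-1/2}\sum_{l\leq N}(Z_{1l}^2-1)$ is asymptotically normal, and has correlation $t^2$ with its primed copy.

\begin{lemma}
\label{lem:closure}
Let $g_n\geq0$ be functions of the variables of grade one, with $\E g_n^2\leq1$ and $c_d(g_n)\to c_d$ for every $d$.
Then there is a function $g\geq0$ of $Z$ with $c_d(g)=c_d$ for every $d$.
\end{lemma}

\noindent{\em Proof of Lemma~\ref{lem:closure}:}
Let $G$ be the sequence of variables of grade one and $G'$ its copy with correlation $t$.
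Fix a free ultrafilter on the positive integers, and take all limits along it.
Consider the $L^2$-bounded sequences $(\xi_n)$ whose terms all lie in one Wiener chaos of $G$.
By hypercontractivity, the variables $\xi_n(G)$ and $\xi_n(G')$ belonging to finitely many such sequences have a joint limit law, and all mixed moments converge.
Kolmogorov's theorem realizes the limits as random variables $\xi$ and $\xi'$ on one probability space.
The primed and unprimed families have the same law, which does not depend on $t$.
The limits $\xi$ of order $d$ form a Hilbert space $\cH_d$, the ultrapower of the $d$th chaos, and $\cH_0$ consists of the constants.
Variables of different orders are orthogonal, whether primed or not, and $\E(\xi_1\xi_2')=t^d\E(\xi_1\xi_2)$ for $\xi_1,\xi_2\in\cH_d$.

For $d\geq1$, call $\xi\in\cH_d$ primitive if $\E(\xi\alpha\beta)=0$ whenever $\alpha\in\cH_a$, $\beta\in\cH_{d-a}$ and $0<a<d$.
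Write $\xi_n=I_d(w_n)$ as a multiple integral with symmetric kernel, and recall that
\[
 \E\{I_d(w)I_a(u)I_{d-a}(v)\}=d!\,\langle w,u\otimes v\rangle .
\]
View $w_n$ as a matrix with $a$ row indices and $d-a$ column indices, and take for $u$ and $v$ its leading singular vectors, which may be chosen symmetric.
If $\xi$ is primitive, this shows that the operator norm of the matrix tends to zero.
The contraction of $w_n$ with itself over $a$ indices has norm at most this operator norm times $\|w_n\|$, so it too tends to zero.
The kernel of $\xi_n(G')$ in the chaos of $(G,G')$ has the same contraction norms.
By the fourth moment theorem, applied along subsequences, the primitive variables and their primed copies are jointly Gaussian.
Orthonormal bases of the primitive subspaces of $\cH_1,\cH_2,\ldots$ therefore form a family of graded variables as in \S\ref{sec:links}, possibly uncountable, in which the basis from $\cH_r$ has grade $r$.

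Every element of $\cH_d$ is almost surely a function of these variables, by induction on $d$.
Indeed, a product $\alpha\beta$ as above is a sum of components in $\cH_0,\ldots,\cH_d$.
Its component in $\cH_d$ equals $\alpha\beta$ minus the lower components, and so is such a function by the induction hypothesis.
By the definition of primitivity, these top components and the primitive elements span a dense subspace of $\cH_d$.

Let $\xi^{(d)}\in\cH_d$ be the limit of the projections of $g_n$ on the $d$th chaos, so that $\|\xi^{(d)}\|_2^2=c_d$, and put $g=\sum_d\xi^{(d)}$.
For $0<s<1$, multiplying the $d$th projection of $g_n$ by $s^d$ for every $d$ is an Ornstein--Uhlenbeck operator and preserves nonnegativity.
Hence the negative part of $\sum_{d\leq D}s^d\xi^{(d)}$ has norm at most $s^D$.
Letting $D\to\infty$ and then $s\to1$ shows that $g\geq0$.
Finally, $g$ is a function of countably many of the graded variables, which we identify with part of $Z$, and its primed copy $g'$ is the same function of $Z'$.
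Thus $f_g(t)=\E(gg')=\sum_dc_dt^d$.

\subsection{Proofs of theorems, proposition and corollary}

Let $\cG_0$ be the convex set of finite sums $\sum_lf_{g_l}$ in which each $g_l\geq0$ depends on finitely many variables of grade one and $\sum_l\E g_l^2\leq1$.\smallskip

\noindent{\em Proof of Theorem~\ref{thm:distance}:}
We prove the cycle of inequalities
\begin{align}
 \inf_{f\in\cG}\|h-f\|_\infty&\geq\sup_p\sup_{S\in\cD_p}e(h[S])\geq\sup_p\sup_{S\in\cD_p^k}e(h[S])\nonumber\\
 &\geq\inf_{f\in\cG_0}\|h-f\|_\infty\geq\inf_{f\in\cG}\|h-f\|_\infty .\label{eq:cycle}
\end{align}
The first follows from \eqref{eq:valid}, and the second is trivial.

For the third, fix $\eta>0$.
As $h$ is uniformly continuous and bounded, there is $\zeta>0$ such that $\E|s-t|\leq\zeta$ implies $\E|h(s)-h(t)|\leq\eta$, for any $t\in[0,1]$ and any random $s\in[0,1]$.
Take $\rho$ from Lemma~\ref{lem:frames}, then $m$ large enough for both Lemmas~\ref{lem:frames} and \ref{lem:invariance}, and then $S$ and $\iota$ from Lemma~\ref{lem:frames}.
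Let $T=AA^T$, with $A\geq0$, be a nearest point of $\cT_p$ to $h[S]$.
The functions $F_l(Y)=A_{\iota(Y)l}$ are nonnegative and symmetric, and $\sum_lF_l^2=1$.
For every $t\in[0,1]$, the number
\[
 \sum_l\E\{F_l(Y)F_l(Y')\}=\E T_{\iota(Y)\iota(Y')}
\]
is within $e(h[S])+\eta$ of $h(t)$.
Apply Lemma~\ref{lem:invariance} with $b=\infty$ to each nonzero $F_l/\|F_l\|_2$, and sum the resulting functions $f_g$ with weights $\|F_l\|_2^2$.
This gives $f\in\cG_0$ with $\|h-f\|_\infty\leq e(h[S])+2\eta$.

For the fourth, let $f\in\cG_0$ and define
\begin{equation}
\label{eq:complete}
 f_b(t)=f(t)+\{1-f(1)\}\exp\{b^2(t-1)\}.
\end{equation}
This is a Gaussian link, and $f\leq f_b\leq1$ on $[0,1]$.
Thus $h-f_b\leq h-f$ everywhere.
Near $t=1$ we have $f_b-h\leq1-h$, which is small by continuity, and away from $t=1$ we have $f_b\to f$ uniformly as $b\to\infty$.
Hence $\limsup_b\|h-f_b\|_\infty\leq\|h-f\|_\infty$.\smallskip

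\noindent{\em Proof of Theorem~\ref{thm:schoenberg}:}
By \eqref{eq:valid}, (iii) implies (i), which implies (ii).
Assume (ii).
By \eqref{eq:cycle}, $h$ is the uniform limit of functions $f_n\in\cG_0$.
Let $\mathcal{C}$ be the closure, in the product topology, of the set of sequences $\{c_d(g)\}_{d\geq0}$ for which $g\geq0$ depends on finitely many variables of grade one and $\E g^2\leq1$.
This is a compact metrizable space, and the coefficient sequence of $f_n$ is the mean of a probability measure $\pi_n$ on it.
Let $\pi$ be a subsequential weak limit of $\pi_n$.
For $0\leq t<1$ the map $c\mapsto\sum_dc_dt^d$ is continuous on $\mathcal{C}$, so
\[
 h(t)=\int_{\mathcal{C}}\sum_dc_dt^d\,\dd\pi(c).
\]
Letting $t\uparrow1$ extends this identity to $t=1$ and shows that $\sum_dc_d=1$ for $\pi$-almost every $c$.
By Lemma~\ref{lem:closure}, each such $c$ is the coefficient sequence of a pure link.\smallskip

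\noindent{\em Proof of Corollary~\ref{cor:poly}:}
Every pure link has $f_g(0)=(\E g)^2>0$, so $h(0)>0$.
If $h$ is a polynomial of degree $D$, then almost all the pure links $f_g$ in its representation have degree at most $D$, and some have degree exactly $D$.
The conditional expectation of such a $g$ given finitely many variables is a nonnegative polynomial, and its coefficients $c_d$ converge to those of $g$ as variables are added.
If $c_D(g)>0$, one of these polynomials has a nonzero homogeneous part $P$ of graded degree $D$.
At the point $(s^rz_{rl})$ its value is $s^DP(z)+O(|s|^{D-1})$.
This is nonnegative as $s\to\pm\infty$, so $D$ is even.

Now let $D\leq2$.
The polynomials just described are linear in the variables of grade two, so by nonnegativity they do not involve them.
After a rotation of the variables of grade one, each has the form
\[
 \mu+\sum_l\{b_lz_l+\lambda_l(z_l^2-1)\}.
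\]
Omitting zero terms, nonnegativity gives $\lambda_l>0$ and $\mu\geq\sum_l\{\lambda_l+b_l^2/(4\lambda_l)\}$.
Multiplying by $(\sum_l\lambda_l^2)^{1/2}$, which is at least each $\lambda_l$, yields
\[
 \mu\Big(\sum_l\lambda_l^2\Big)^{1/2}\geq\sum_l(\lambda_l^2+b_l^2/4).
\]
Since $c_0=\mu^2$, $c_1=\sum_lb_l^2$ and $c_2=2\sum_l\lambda_l^2$, this says that $(8c_0c_2)^{1/2}\geq c_1+2c_2$.
The inequality survives limits, and it survives mixing because its left side is concave.

Conversely, suppose that the stated inequalities hold.
If $c_2=0$ then $h=1$.
Otherwise let $b^2=c_1/(2c_2)$.
The function $g=(c_2/2)^{1/2}(z+b)^2$ has coefficients $(c_1+2c_2)^2/(8c_2)$, $c_1$ and $c_2$, so $h$ is $f_g$ plus a nonnegative constant, and is a Gaussian link.\smallskip

\noindent{\em Proof of Theorem~\ref{thm:constant}:}
By \eqref{eq:cycle}, the constant is the same for $\cD_p$ and $\cD_p^k$, and equals the infimum over $f\in\cG_0$ of $\max_t|f(t)-t|$.
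For $f$ in $\cG_0$ or $\cG$, the function $f(t)-t$ is convex on $[0,1]$ and nonpositive at $1$, so
\begin{equation}
\label{eq:error}
 \max_t|f(t)-t|=\max\big[f(0),\ \max_t\{t-f(t)\}\big].
\end{equation}
The right side is the maximum, over the triangle $0\leq s\leq w\leq1$, of
\[
 L(f;w,s)=(1-w)f(0)+s-wf(s/w),
\]
where $L(f;0,0)=f(0)$.
The function $L$ is affine in $f$, and is continuous and concave in $(w,s)$.
As the triangle is compact, the minimax theorem of \citet{fan1953} gives $\delta=\max_{w,s}\inf_fL(f;w,s)$.
At $w=0$ the infimum is zero, which is less than $\delta$ by the lower bound below.
For $w>0$ put $t=s/w$ and $\lambda=(1-w)/w$.
The infimum is then
\[
 \Big[t-\sup_{f\in\cG_0}\{f(t)-\lambda f(0)\}\Big]\Big/(1+\lambda).
\]
By linearity the supremum may be restricted to $f=f_g$ with $\E g^2\leq1$, and by Borell's inequality to nondecreasing functions $g$ of one variable.
It therefore equals $\Lambda(t,\lambda)$.

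For the numerical bounds, let $G$ be standard normal and put
\[
 v(a)=\E(G-a)_+^2=(1+a^2)\Phi(-a)-a\phi(a).
\]
If $g\geq0$ depends on variables of grade one, then $c_1(g)^{1/2}=\E(gG)$ for some standard normal linear combination $G$ of them.
Since $G\leq1+(G-1)_+$,
\[
 c_1(g)^{1/2}\leq c_0(g)^{1/2}+v(1)^{1/2}\|g\|_2 .
\]
By Minkowski's inequality, the coefficients of any $f\in\cG_0$ satisfy $c_1^{1/2}\leq c_0^{1/2}+v(1)^{1/2}$, where $v(1)<0.0754$.
If $c_0\leq0.096$, this gives $c_1<0.342$.
At $t=0.57$ we then have
\[
 f(t)\leq t^2+c_0(1-t^2)+c_1(t-t^2)<0.4736<t-0.096 .
\]
By \eqref{eq:error}, $\delta\geq0.096$.

Finally take $g(z)=(z-a)_+/v(a)^{1/2}$.
Gaussian integration by parts gives
\[
 c_0=\frac{\{\phi(a)-a\Phi(-a)\}^2}{v(a)},\qquad c_1=\frac{\Phi(-a)^2}{v(a)},\qquad
 c_d=\frac{\phi(a)^2{\rm He}_{d-2}(a)^2}{d!\,v(a)}\quad(d\geq2),
\]
where ${\rm He}_d$ is the monic Hermite polynomial.
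For $a=7/8$ we have $\phi(a)=0.2720550$, $\Phi(-a)=0.1907870$ and $v(a)=0.0988101$ to the precision shown.
Hence $c_0<0.1119$, and on $[0,1]$,
\[
 t-f_g(t)\leq t-0.1118-0.3683t-0.3745t^2-0.0955t^3-0.0017t^4-0.0238t^5 .
\]
The right side is concave.
At $t=0.65$ its value is less than $0.1113$ and its derivative lies in $(0,0.001)$, so it is less than $0.112$ throughout $[0,1]$.
By \eqref{eq:error}, $\delta\leq\max_t|f_g(t)-t|\leq0.112$.\smallskip

\noindent{\em Proof of Proposition~\ref{prop:construct}:}
The columns of $B$ are independent normal vectors with covariance $S$.
For the function $g$ just used, $q^{-1}\sum_lg(B_{il})g(B_{jl})$ has mean $f_g(S_{ij})$, and its summands are independent and subexponential with absolute constants.
By Bernstein's inequality and a union bound, all $p^2$ averages are within $\eta/3$ of their means with probability at least $1-1/p$.
The diagonal means equal one, so after the rows are rescaled each entry is within $(2\eta/3)/(1-\eta/3)\leq\eta$ of $f_g(S_{ij})$.
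This proves the first claim.

For the second, choose $f\in\cG_0$ for which \eqref{eq:error} is less than $\delta+\eta/2$.
By Borell's inequality we may take each $g_l$ to be a function of one variable.
Complete $f$ to a Gaussian link by \eqref{eq:complete} with $b$ large.
Then truncate each of the finitely many functions at a high level and renormalize it.
Since $g\mapsto f_g$ is continuous from $L^2$ to the uniform norm, the result is a finite mixture of pure links with bounded functions and error less than $\delta+\eta/2$.
Draw the function for each column according to the mixture weights, and repeat the argument above with $\eta/2$ in place of $\eta$.\smallskip

\noindent{\em Proof of Theorem~\ref{thm:chi}:}
Put $R_t(\mu)=\Gamma_t(\mu)/\mu$.
For $0<t<1$,
\[
 \Gamma_t'(\mu)=2\Phi\{\tau\Phi^{-1}(\mu)\},\qquad\tau=\{(1-t)/(1+t)\}^{1/2}.
\]
This derivative is increasing in $\mu$, and is concave on $(0,1/2]$.
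The same is then true of $R_t(\mu)=\int_0^1\Gamma_t'(s\mu)\,\dd s$.
The right side of \eqref{eq:root} is therefore nonincreasing in $\mu$.
It is also continuous, tends to one as $\mu\to0$, and is less than $1/2$ at $\mu=1/2$, where $R_t(1/2)=1-\arccos(t)/\pi$.
So $\delta_\chi$ exists and is unique.

For the upper bound, let $G$ be a centered normal vector with covariance $S$, and let $B=\{i:\Phi(G_i)\leq\delta_\chi\}$.
The stated matrix is $T=\E(1_B1_B^T)/\delta_\chi\in\cX_p$.
The function $t\mapsto R_t(\delta_\chi)$ is a pure link with value $\delta_\chi$ at zero, so $\|S-T\|_\infty\leq\delta_\chi$ by \eqref{eq:error} and \eqref{eq:root}.

For the lower bound, fix a value $t$ attaining the maximum in \eqref{eq:root} at $\mu=\delta_\chi$.
Necessarily $0<t<1$.
Write $R=R_t$.
We first find a concave majorant of $R$.
Since $\Gamma_t'(1/2)=1$, the tangent to $R$ at $1/2$ is $\ell(\mu)=1-2(1-\mu)\{1-R(1/2)\}$, and $R\leq\ell$ on $(0,1/2]$.
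For $1/2<\mu<1$, the symmetry of the normal distribution gives
\[
 \mu\{1-R(\mu)\}=(1-\mu)\{1-R(1-\mu)\}\geq(1-\mu)\{1-\ell(1-\mu)\}=\mu\{1-\ell(\mu)\},
\]
and $R(1)=\ell(1)=1$.
Thus the function $\bar R$ which equals $R$ on $(0,1/2]$ and $\ell$ on $[1/2,1]$ is a nondecreasing concave majorant of $R$.

Fix $\eta>0$ and take $\rho$ from Lemma~\ref{lem:frames} with $\zeta=\eta$.
We claim that, for large $m$ and all $n$, every symmetric set $E\subset\mathbb{R}^{n\times m}$ of Gaussian measure $\mu>0$ satisfies
\begin{equation}
\label{eq:sets}
 \Pr(Y\in E,Y'\in E)\leq\mu\{R(\mu)+\eta\}.
\end{equation}
By \eqref{eq:stab} the left side is at most its value at $t=1$, which is at most $\mu^{2/(1+\rho)}$ by hypercontractivity.
This proves \eqref{eq:sets} for $\mu\leq\mu_0$, where $\mu_0>0$ depends only on $\rho$ and $\eta$.
For $\mu>\mu_0$, apply Lemma~\ref{lem:invariance} to $F=\mu^{-1/2}1_E$, with $b=\mu^{-1/2}$ and accuracy $\eta'=\eta\mu_0^{1/2}/3$.
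The function $\mu^{1/2}g$ takes values in $[0,1]$ and has mean at most $\mu+\eta'\mu^{1/2}$.
By Borell's inequality and $\Gamma_t'\leq2$, the left side of \eqref{eq:sets} is at most $\Gamma_t(\mu)+2\eta'\mu^{1/2}+\eta'\mu\leq\Gamma_t(\mu)+\eta\mu$, as claimed.

Now take $S$ and $\iota$ from Lemma~\ref{lem:frames} for such an $m$.
Let $T=\sum_B\pi_B1_B1_B^T\in\cX_p$ and $d=\|S-T\|_\infty$.
The sets $\{Y:\iota(Y)\in B\}$ are symmetric; let $\mu_B$ be their measures, and discard those of measure zero.
Since $T$ has unit diagonal, the weights $\pi_B\mu_B$ sum to one.
Applying Lemma~\ref{lem:frames} with parameter zero, for which $Y$ and $Y'$ are independent, gives
\[
 \bar\mu=\sum_B\pi_B\mu_B^2\leq d+\eta .
\]
Applying it with the parameter $t$ fixed above, and using \eqref{eq:sets} and Jensen's inequality, gives
\[
 t-d-\eta\leq\E T_{\iota(Y)\iota(Y')}\leq\sum_B\pi_B\mu_B\{\bar R(\mu_B)+\eta\}\leq\bar R(\bar\mu)+\eta .
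\]
If $\bar\mu>\delta_\chi$, the first display gives $d\geq\delta_\chi-\eta$.
Otherwise $\bar R(\bar\mu)\leq R(\delta_\chi)=t-\delta_\chi$, and the second gives $d\geq\delta_\chi-2\eta$.
As $\eta$ is arbitrary, the theorem follows.

\end{appendix}

\begin{thebibliography}{99}

\bibitem[Abbasi et al.(2020)]{abbasi2020}
Abbasi, P., Klingler, A., and Netzer, T. (2020). Approximate completely positive semidefinite factorizations and their ranks. arXiv:2012.06471.

\bibitem[Berman and Shaked-Monderer(2003)]{berman2003}
Berman, A. and Shaked-Monderer, N. (2003). {\em Completely Positive Matrices}. World Scientific.

\bibitem[Borell(1985)]{borell1985}
Borell, C. (1985). Geometric bounds on the Ornstein--Uhlenbeck velocity process. {\em Z. Wahrsch. Verw. Gebiete}, 70:1--13.

\bibitem[Cooley and Thibaud(2019)]{cooley2019}
Cooley, D. and Thibaud, E. (2019). Decompositions of dependence for high-dimensional extremes. {\em Biometrika}, 106:587--604. arXiv:1612.07190.

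\bibitem[De and Servedio(2014)]{de2014}
De, A. and Servedio, R.~A. (2014). Efficient deterministic approximate counting for low-degree polynomial threshold functions. In {\em Proc. 46th ACM Symposium on Theory of Computing}.

\bibitem[Dickinson and Gijben(2014)]{dickinson2014}
Dickinson, P.~J.~C. and Gijben, L. (2014). On the computational complexity of membership problems for the completely positive cone and its dual. {\em Comput. Optim. Appl.}, 57:403--415.

\bibitem[Embrechts et al.(2016)]{embrechts2016}
Embrechts, P., Hofert, M., and Wang, R. (2016). Bernoulli and tail-dependence compatibility. {\em Ann. Appl. Probab.}, 26:1636--1658.

\bibitem[Fan(1953)]{fan1953}
Fan, K. (1953). Minimax theorems. {\em Proc. Natl. Acad. Sci. USA}, 39:42--47.

\bibitem[Feige and Langberg(2006)]{feige2006}
Feige, U. and Langberg, M. (2006). The RPR$^2$ rounding technique for semidefinite programs. {\em J. Algorithms}, 60:1--23.

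\bibitem[Fiebig et al.(2017)]{fiebig2017}
Fiebig, U.-R., Strokorb, K., and Schlather, M. (2017). The realization problem for tail correlation functions. {\em Extremes}, 20:121--168.

\bibitem[Ghita et al.(2026)]{ghita2026}
Ghita, L., Desai, D., Goldberg, J., and Enzmann, R.~Y. (2026). Low-rank dependence decomposition via accelerated symmetric non-negative matrix factorization. arXiv:2607.24518.

\bibitem[Goemans and Williamson(1995)]{goemans1995}
Goemans, M.~X. and Williamson, D.~P. (1995). Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. {\em J. ACM}, 42:1115--1145.

\bibitem[Groetzner and D\"ur(2020)]{groetzner2020}
Groetzner, P. and D\"ur, M. (2020). A factorization method for completely positive matrices. {\em Linear Algebra Appl.}, 591:1--24.

\bibitem[Herry et al.(2023)]{herry2023}
Herry, R., Malicet, D., and Poly, G. (2023). Limit distributions for polynomials with independent and identically distributed entries. Preprint.

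\bibitem[H\"usler and Reiss(1989)]{husler1989}
H\"usler, J. and Reiss, R.-D. (1989). Maxima of normal random vectors: between independence and complete dependence. {\em Statist. Probab. Lett.}, 7:283--286.

\bibitem[Janson(1997)]{janson1997}
Janson, S. (1997). {\em Gaussian Hilbert Spaces}. Cambridge University Press.

\bibitem[Jan{\ss}en et al.(2023)]{janssen2023}
Jan{\ss}en, A., Neblung, S., and Stoev, S. (2023). Tail-dependence, exceedance sets, and metric embeddings. {\em Extremes}, 26:747--785.

\bibitem[Kallenberg(2005)]{kallenberg2005}
Kallenberg, O. (2005). {\em Probabilistic Symmetries and Invariance Principles}. Springer.

\bibitem[Khot and Saket(2009)]{khot2009}
Khot, S. and Saket, R. (2009). SDP integrality gaps with local $\ell_1$-embeddability. In {\em Proc. 50th IEEE Symposium on Foundations of Computer Science}.

\bibitem[Khot and Vishnoi(2015)]{khot2015}
Khot, S. and Vishnoi, N.~K. (2015). The unique games conjecture, integrality gap for cut problems and embeddability of negative-type metrics into $\ell_1$. {\em J. ACM}, 62, article 8.

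\bibitem[Kiriliouk and Zhou(2022)]{kiriliouk2022}
Kiriliouk, A. and Zhou, C. (2022). Estimating probabilities of multivariate failure sets based on pairwise tail dependence coefficients. arXiv:2210.12618.

\bibitem[Larsson and Resnick(2012)]{larsson2012}
Larsson, M. and Resnick, S.~I. (2012). Extremal dependence measure and extremogram: the regularly varying case. {\em Extremes}, 15:231--256.

\bibitem[Laurent and Piovesan(2015)]{laurent2015}
Laurent, M. and Piovesan, T. (2015). Conic approach to quantum graph parameters using linear optimization over the completely positive semidefinite cone. {\em SIAM J. Optim.}, 25:2461--2493.

\bibitem[Maxfield and Minc(1962)]{maxfield1962}
Maxfield, J.~E. and Minc, H. (1962). On the matrix equation $X'X=A$. {\em Proc. Edinburgh Math. Soc.}, 13:125--129.

\bibitem[Mossel et al.(2010)]{mossel2010}
Mossel, E., O'Donnell, R., and Oleszkiewicz, K. (2010). Noise stability of functions with low influences: invariance and optimality. {\em Ann. Math.}, 171:295--341.

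\bibitem[Nourdin and Peccati(2012)]{nourdin2012}
Nourdin, I. and Peccati, G. (2012). {\em Normal Approximations with Malliavin Calculus}. Cambridge University Press.

\bibitem[O'Donnell and Wu(2008)]{odonnell2008}
O'Donnell, R. and Wu, Y. (2008). An optimal SDP algorithm for Max-Cut, and equally optimal long code tests. In {\em Proc. 40th ACM Symposium on Theory of Computing}.

\bibitem[Opitz(2013)]{opitz2013}
Opitz, T. (2013). Extremal $t$ processes: elliptical domain of attraction and a spectral representation. {\em J. Multivariate Anal.}, 122:409--413.

\bibitem[Peyr\'e(2025)]{peyre2025}
Peyr\'e, G. (2025). Optimal transport for machine learners. arXiv:2505.06589.

\bibitem[Raghavendra and Steurer(2009)]{raghavendra2009}
Raghavendra, P. and Steurer, D. (2009). Integrality gaps for strong SDP relaxations of unique games. In {\em Proc. 50th IEEE Symposium on Foundations of Computer Science}.

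\bibitem[Resnick(2007)]{resnick2007}
Resnick, S.~I. (2007). {\em Heavy-Tail Phenomena: Probabilistic and Statistical Modeling}. Springer.

\bibitem[Schoenberg(1942)]{schoenberg1942}
Schoenberg, I.~J. (1942). Positive definite functions on spheres. {\em Duke Math. J.}, 9:96--108.

\end{thebibliography}

\end{document}
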